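# A sharp convergence threshold for discrete fixed-point neural samplers, and how to remove it

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-point neural sampler learns an unnormalized distribution by refitting itself to its own samples. DIG-IN does this with a masked diffusion model on $D$ sites. With random reveal orders, its convergence is guaranteed only when the importance weights are raised to a power $\nu>1-1/(2D)$. We prove that this restriction is sharp up to a constant. At $\nu=1-C/D$, exact training can stay forever in an open set of samplers that miss all but an exponentially small part of the target, whatever the damping or buffer. Spurious fixed points exist for every $\nu\in(0,1)$, and also under effective-sample-size control.

The failure comes from masking each sample independently of the order that generated it. If the masks replay that order, exact training converges for every positive target and every tempering schedule. When single-site conditionals are bounded below, $O(D)$ rounds suffice, with no importance weights and no mixing assumption. On ferromagnets, convergence survives inverse-polynomial fitting errors at every fixed temperature. On the low-temperature Curie–Weiss model, the two masking rules are exponentially separated.

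## 1 Introduction

Many distributions in statistical physics and chemistry are specified by an energy rather than by data. Let $\mathcal X=\mathcal A^D$ for a finite alphabet $\mathcal A$, and suppose that we can evaluate a function $\tilde p>0$. The task is to sample from

$$p(x)=\tilde p(x)\Big/\sum_{y\in\mathcal X}\tilde p(y).$$

Local Markov chains can need exponential time to move between the modes of $p$. Fixed-point neural samplers instead generate configurations, label them with local information about the energy, refit a generative model, and repeat. The approach scales well in continuous spaces (Havens et al., 2025; Blessing et al., 2026). Its usual justification is that the target is a fixed point. Blessing et al. (2026) list convergence and uniqueness as open problems for their iteration.

He et al. (2026) introduced a discrete version, DIG-IN, which combines Gibbs labels with importance weights tempered by an exponent $\nu\in[0,1]$. Their Theorem 3.2 proves global convergence of exact training in two cases: the reveal order is fixed, or $2D(1-\nu)<1$. Their experiments use random orders, damping and an adaptive exponent. They describe the condition on $\nu$ as conservative and leave this practical setting open.

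In this work, we show that convergence depends on how the training masks are drawn. *Fresh* masks are independent of the generating order. *Replayed* masks reveal a prefix of it. We prove that *i)* with fresh masks, the threshold $1-\Theta(1/D)$ is sharp and the usual stabilizers do not restore global convergence (Section 3.1), *ii)* with replayed masks, the threshold disappears (Section 3.2), and *iii)* without importance weights, fresh masks inherit the bottlenecks of Glauber dynamics while replayed masks do not (Section 3.3).

## 2 Background: Gibbs labels and tempered training

We use the population model of He et al. (2026). Predictors are unrestricted tables, and expectations and fits are exact unless stated otherwise.

**Masked generation.** A *context* $u$ assigns values to a subset of the sites. A *predictor* $g$ has a positive categorical *head* $g^d(\cdot\mid u)$ for each context $u$ and masked site $d$. For a reveal order $\sigma$, set

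$$q_g(x\mid\sigma)=\prod_{j=1}^D g^{\sigma_j}(x^{\sigma_j}\mid x_{\sigma_{<j}}).$$

The order is uniformly random unless stated otherwise, and $q_g$ is the law of the output. The target predictor is $g_*^d(c\mid u)=p(X^d=c\mid u)$.

**Gibbs labels.** The label of $x$ at site $d$ is $h^d(c\mid x^{-d})=p(X^d=c\mid X^{-d}=x^{-d})$. Let $\kappa>0$ be the smallest entry of any label. The tower property gives $\mathbb E_p[h^d\mid u]=g_*^d(\cdot\mid u)$.

**Training with fresh masks.** A generated pair $(x,\sigma)$ receives weight $\omega^\nu$, where $\omega=\tilde p(x)/q_g(x\mid\sigma)$. The total training weight of $x$ is therefore

$$v_{\nu,g}(x)=\tilde p(x)^\nu A_g(x),\qquad A_g(x)=\mathbb E_\sigma\big[q_g(x\mid\sigma)^{1-\nu}\big].\tag{1}$$

For a positive weight $v$, let $\mathbb E_v$ denote expectation under its normalization. Minimizing the cross-entropy to the labels returns

$$T(v)^d(c\mid u)=\mathbb E_v\big[h^d(c\mid X^{-d})\mid u\big].$$

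One round of DIG-IN is $\Phi_\nu(g)=T(v_{\nu,g})$.

**Stabilizers.** A *buffer* of length $\tau$ mixes samples from the last $\tau$ predictors. We allow arbitrary proportions and a separate exponent for each predictor. If $\hat g_k$ is the fit to the buffer, *damping* sets

$$g_{k+1}=(1-\eta_k)g_k+\eta_k\hat g_k,\qquad \eta_k\in(0,1].\tag{2}$$

*Effective-sample-size (ESS) control* at level $\xi\in(0,1)$ selects the largest $\nu\le1$ for which

$$\operatorname{ESS}_g(\nu)=(\mathbb E\,\omega^\nu)^2/\mathbb E\,\omega^{2\nu}\ge\xi.$$

Here the expectations are over pairs generated by $g$.

## 3 Fresh and replayed masks

### 3.1 From a sufficient condition to a sharp threshold

Our main result shows that fresh masks can sustain mode collapse even when the importance correction is almost exact.

**Theorem 3.1 (Failure of fresh masks).** *Let $|\mathcal A|=13$. For every $\nu_0\in(0,1/2]$ there are constants $C_0,c_0>0$ with the following properties.*

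*(i) For every $D\ge C_0/c_0$ there are a positive target $p$, a set $G\subset\mathcal X$, and a nonempty open convex set $\mathcal U$ of predictors such that every $g\in\mathcal U$ satisfies*

$$q_g(G)\ge1-e^{-c_0D},\qquad\text{although}\qquad p(G)\le e^{-c_0D}.\tag{3}$$

*Training started in $\mathcal U$ never leaves $\mathcal U$, for any damping, any buffer and any exponents in $[1-c_0,\,1-C_0/D]$.*

*(ii) Whenever $\nu_0\le\nu\le1-C_0/D$, there are a positive target, a set $G$ and a fixed point $g$ of $\Phi_\nu$ satisfying (3).*

*(iii) For every $\xi\in(0,1)$ and all large $D$, there is a positive target for which ESS-controlled training has a fixed point $g$ with $\operatorname{TV}(q_g,p)\ge1-\xi-o(1)$.*

The fixed points in (ii) and (iii) remain fixed under every damping and buffer. Together with the theorem of He et al., this shows that the interval of exponents ending at $1$ on which training converges for every target has length $\Theta(1/D)$.

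The proof, in Appendix A, builds a set $Y$ of configurations whose labels recommend erasing certain symbols. Erasing one of them gives a much more probable configuration, in a set $Z$. A predictor trained on $Y$ almost never writes those symbols. Along most orders, producing a configuration of $Y$ or $Z$ then takes $\Omega(D)$ steps of probability $e^{-\Omega(D)}$ each. This penalty is still exponential after being raised to the power $C_0/D$.

A configuration in $Y$ can avoid the penalty along special orders, whose contexts the predictor attributes to other parts of the training set. These orders use every erasable symbol, so they are unavailable to $Z$. Thus $Y$ stays in the training set and keeps $Z$ out.

### 3.2 From fresh masks to replayed masks

With fresh masks, the head at $u$ is trained on all samples that agree with $u$, including those whose generation never visited it. To change this, store the order with each sample. During training, draw $j$ uniformly and use the context $x_{\sigma_{<j}}$. Labels and weights are unchanged.

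Let $Q_u$ be the law of the remaining order and values when $g$ is run from $u$. Let $\omega_u$ be $\tilde p(X)$ divided by the product of the heads used after $u$. The part of $\omega$ accumulated before $u$ cancels in the conditional expectation, so the fit becomes

$$\Psi_\nu(g)^d(c\mid u)=\frac{\mathbb E_{Q_u}\big[\omega_u^\nu\,h^d(c\mid X^{-d})\big]}{\mathbb E_{Q_u}[\omega_u^\nu]}.\tag{4}$$

We can also allow an *adaptive reveal policy*, which chooses the next site using the current context and predictor. We require only that the set of reachable contexts be the same in every round. Define $\ell(g)=\max\log(g_*/g)$, with the maximum over all entries at reachable contexts.

**Theorem 3.2 (Global convergence with replayed masks).** *Take any positive target, initial predictor and adaptive reveal policy. Suppose the buffer has length $\tau$, all $\eta_k\ge\eta>0$, and all exponents are at least $\nu_{\min}\ge0$. Set $\gamma=1-(1-\kappa)(1-\nu_{\min})$. Then*

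$$\max_x\log\frac{p(x)}{q_{g_k}(x)}\le D\,\ell(g_k)\le D\Big(\frac2\gamma\Big)^{D}\Big(1-\frac{\eta\gamma}2\Big)^{\lfloor k/\tau\rfloor}\ell(g_0).$$

*In particular, $g_*$ is the only fixed point on reachable contexts.*

Since $\gamma\ge\kappa$, the theorem includes training without importance weights. It gives $\operatorname{KL}(p\,\|\,q_{g_k})\le\varepsilon$ after

$$O\!\left(\frac{\tau}{\eta\gamma}\Big(D\log\frac2\gamma+\log\Big(2+\frac{\ell(g_0)}{\varepsilon}\Big)\Big)\right)$$

rounds. The target affects the rate only through $\kappa$. For a spin system with a fixed alphabet and bounded single-site energy differences, the number of rounds is $O(D)$, however high the barriers between modes. The proof is in Appendix B.

### 3.3 Beyond exact fitting and Glauber dynamics

The factor $(2/\gamma)^D$ leaves open the possibility that small fitting errors are amplified exponentially. This does not happen for ferromagnets. Call $p$ on $\{0,1\}^D$ *ferromagnetic* if $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$ for all $x,y$. This includes ferromagnetic Ising models on any graph, with arbitrary fields.

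**Theorem 3.3 (Inexact fitting).** *Let $p$ be positive and ferromagnetic, let $D\ge2$, and let $\varepsilon,\eta\in(0,1]$. Suppose all entries of $g_0$ are at least $\kappa$ and*

$$\|g_{k+1}-(1-\eta)g_k-\eta\Psi_0(g_k)\|_\infty\le\frac{\eta\kappa\varepsilon}{4D^2}\quad\text{for all }k.$$

*Then $\operatorname{TV}(q_{g_k},p)\le\varepsilon$ for all $k\ge\frac{2D}{\eta\kappa}\log\frac{D^2}{\kappa^2\varepsilon}+2$.*

Fresh masks can be exponentially slow on the same targets, even with exact fits. Let $K_d$ be conditional expectation under $p$ given $X^{-d}$. Let $\operatorname{gap}(p)$ be the least nonzero eigenvalue of the Glauber operator $\mathcal L=\sum_d(I-K_d)$. The Curie–Weiss model is $p(x)\propto\exp(\beta S(x)^2/2D)$, where $S(x)=\sum_d(2x^d-1)$.

**Theorem 3.4 (Exponential separation).** *Let $\nu=0$ and $\tau=1$, with fixed damping.*

*(i) If $(1+\log D)\operatorname{gap}(p)<1$, the Jacobian of $\Phi_0$ at $g_*$ has an eigenvalue $1-\lambda$ with $0<\lambda\le(1+\log D)\operatorname{gap}(p)$.*

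*(ii) Consider the Curie–Weiss model with fixed $\beta>1$ and large odd $D$. With fresh masks, some arbitrarily small perturbations of $g_*$ take $e^{\Omega(D)}$ rounds to halve. With replayed masks, $O(D)$ rounds reach total variation distance $1/8$ from every $g_0$ with entries at least $\kappa$. Some such $g_0$ requires $\Omega(D/\log D)$ rounds.*

The last statement shows that the dependence on $D$ in Theorem 3.2 is optimal up to a logarithm. Both theorems are proved in Appendix C.

## 4 Related work

**Convergence of neural samplers.** The closest work is He et al. (2026). Their fixed-order proof exploits the triangular dependence of early heads on later heads. Theorem 3.2 builds on that idea: replay restores triangularity for random and adaptive orders, and a one-sided error measure gives a rate even at $\nu=0$. Li et al. (2026) prove global convergence for Newton Matching, a different update in continuous space that uses a density-ratio correction. We know of no earlier lower bound on the tempering threshold.

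**Training on generated trajectories.** Replay itself is not new. Adjoint Matching trains on states of its own trajectories (Domingo-Enrich et al., 2025), and Adjoint Sampling replaces these states by re-noised endpoints (Havens et al., 2025). So et al. (2026) use importance-weighted completions of intermediate discrete states. Kim et al. (2026) align masks with an adaptive reveal policy when training on data, and show that this preserves the minimizer. He et al. use stored orders in their reinforcement learning experiments, where they treat them as a reweighting of the usual objective. Our results show that the two masking rules define different dynamics away from the target.

**Proof techniques.** Weighted maximum norms are standard in dynamic programming (Bertsekas and Tsitsiklis, 1989). Theorem 3.3 uses Holley's inequality (1974) and monotone sandwiching as in Propp and Wilson (1996). The operator in Appendix C.2 has the form of the potential for Shapley values of Hart and Mas-Colell (1989).

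## 5 Conclusion

With fresh masks, Gibbs-label training can collapse at $1-\nu=C/D$, so its known guarantee has the right order. Storing one permutation per sample and replaying it gives global convergence for every exponent.

**Limitations and future work.** The targets in Theorem 3.1 are engineered, the constants are very large, and the initialization is adversarial. We prove an open trapping region only for $\nu$ near $1$. Part (iii) concerns the population ESS, and uniqueness for fresh masks at exactly $\nu=0$ is not settled here. The positive results count training rounds and require accurate heads at all reachable contexts, including rare ones. They do not give a polynomial-time sampler for general targets. Since (4) can be estimated by completing any chosen context, selecting which contexts to train on is a natural next problem.

## A Failure of fresh masks

### A.1 The construction

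Set $\delta=1/100$ and fix an integer $K\ge3$ with $(e(30K+3))^{1/K}\le e^{\delta/20}$. For a large constant $L$, chosen in Section A.5, put

$$n=\Big\lfloor\frac D{KL}\Big\rfloor,\quad m=Kn,\quad W=30m+3n,\quad M=\binom DW,\quad B=\binom{24m}{12m},\quad\theta=e^{-m/4}.$$

We assume throughout that $D$ is large, which is ensured by enlarging $C_0$. Then $Lm\le D\le2Lm$, $W\le31m$ and $\binom Wn\le e^{\delta m/20}$. Constants in $O(\cdot)$ depend at most on $\nu_0$, and never on $L$.

The alphabet consists of a blank and twelve pairs (type, bit). The six types are $\mathsf a$, $\mathsf t$ and $\mathsf b_j$ for $j\in\mathbb Z_4$. Let $\operatorname{par}_l(x)$ be the sum modulo $2$ of the bits at all sites of type $\mathsf a$, $\mathsf t$ or $\mathsf b_l$.

Define nine *classes* of configurations by their type counts and a condition on their bits. Every configuration in a class has $W$ nonblank sites, in arbitrary positions.

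| Class | $\mathsf a$ | $\mathsf t$ | $\mathsf b_j$ | $\mathsf b_{j+1}$ | $\mathsf b_{j+2}$ | $\mathsf b_{j-1}$ | Bits |
|---|---|---|---|---|---|---|---|
| $Y_j$ | $n$ | $12m$ | $12m$ | $6m$ | $n$ | $n$ | $\operatorname{par}_l\equiv j \pmod 2$ for all $l$ |
| $H_j$ | $n$ | $12m$ | $18m+2n$ | $0$ | $0$ | $0$ | even total |
| $G$ | $0$ | $26m+3n$ | $m$ | $m$ | $m$ | $m$ | even total |

Their union is the *core*, and $Y=\bigcup_jY_j$. Symbols of type $\mathsf a$ or $\mathsf b_{j-1}$ are *unstable in $Y_j$*. In every other case a symbol, including the blank, is *stable* in a class.

Let $Z$ consist of all configurations obtained by blanking one unstable site of a member of $Y$. Let $J$ contain all configurations outside the core and $Z$.

Write $(a)_k$ for the falling factorial, and set $F(k)=(18m+2n)_k/(12m)_k$ for $k\le12m$. Successive ratios of $F$ are at least $3/2$, and $F(2m)\le4^m$. Define a weight $w$ on the core, constant on each class, by the class totals

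$$w(Y_j)=1,\qquad w(H_j)=1/F(2m),\qquad w(G)=e^{40m}.$$

Each class has between $M$ and $12^WM$ members, so $Mw(x)=e^{\pm O(m)}$. Let $w_{\min}$ be the minimum of $w$ on the core.

A positive target is *admissible* if

$$\min_Z\tilde p\ge e^m\max_Y\tilde p,\qquad\max_J\tilde p\le e^{-m}\min_{\rm core}\tilde p.$$

A positive weight $v$ is *admissible* if

$$e^{-\delta m}\le v/w\le e^{\delta m}\ \text{ on the core},\qquad\max_Zv\le e^{-2m}w_{\min},\qquad v(J)\le e^{-2m}w_{\min}.$$

Both conditions define convex sets.

### A.2 Which class explains a context

Write $v(E,u)$ for the weight of the configurations in $E$ that agree with $u$, and $v(u)=v(\mathcal X,u)$. A set is *compatible* with $u$ if one of its members agrees with $u$. A class $\mathcal C$ *outweighs* $\mathcal C'$ at $u$ if

$$w(\mathcal C',u)\le e^{-m/3}w(\mathcal C,u).$$

In particular, an incompatible class is outweighed by every class.

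**Lemma A.1.**

*(a) If $G$ is compatible with $u$, it outweighs every other class.*

*(b) Suppose $H_j$ is compatible with $u$, and $u$ has $k$ symbols of type $\mathsf b_j$. If $k\le m$, then $Y_j$ outweighs $H_j$. If $k\ge3m$, then $H_j$ outweighs every $Y_l$.*

*(c) If $Y_j$ is compatible with $u$ and $u$ has at least $m$ symbols of type $\mathsf b_j$, then $Y_j$ outweighs every other $Y_l$.*

*(d) Suppose $Y_i$ is compatible with $u$, and $u$ has fewer than $n$ symbols of type $\mathsf b_i$. Then $Y_{i+1}$ is incompatible exactly when $u$ contains $n$ symbols of type $\mathsf a$, $12m$ of type $\mathsf t$, and $n$ of type $\mathsf b_{i-1}$.*

*Proof.* Let $u$ have $k_t$ symbols of each type $t$, and let a compatible class $\mathcal C$ have counts $N_t$. Under $w$, its type pattern is uniform. Given the pattern, its bits are uniform on an affine space of codimension at most four. Hence

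$$w(\mathcal C,u)=\Gamma(u)\,\vartheta\,w(\mathcal C)\prod_t(N_t)_{k_t},\qquad1\le\vartheta\le16,$$

where $\Gamma(u)$ does not depend on the class, because all classes have the same number of blanks.

(a) We have $(N')_k/(N)_k\le\binom{N'}k\le2^{N'}$ whenever $k\le N$. The ratio of another class to $G$ is thus at most $16\cdot2^We^{-40m}\le e^{-m/3}$.

(b) The context contains no other $\mathsf b$-type. If $k\le m$, it fits the counts of $Y_j$ and leaves a masked symbol of each $\mathsf b$-type. These symbols can set all four parities, so $Y_j$ is compatible. The ratio of $H_j$ to $Y_j$ is at most $16F(k)/F(2m)\le16(2/3)^m\le e^{-m/3}$. If $k\ge3m$, the ratio of a compatible $Y_l$ to $H_j$ is at most $16F(2m)/F(k)\le16(2/3)^m$.

(c) The classes $Y_{j+1}$ and $Y_{j+2}$ have only $n<m$ symbols of type $\mathsf b_j$, so they are incompatible. In the ratio of $Y_{j-1}$ to $Y_j$, type $\mathsf b_j$ contributes at most $2^{-m}$ and type $\mathsf b_{j-1}$ at most $\binom{12m}n$. Every other type contributes at most $1$. Finally, $16\cdot2^{-m}\binom Wn\le e^{-m/3}$.

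(d) The classes $Y_i$ and $Y_{i+1}$ have equal counts of $\mathsf a$, $\mathsf t$ and $\mathsf b_{i-1}$. If all these symbols are revealed, $\operatorname{par}_{i-1}$ is determined and excludes $Y_{i+1}$. Otherwise, note that $u$ fits the counts of $Y_{i+1}$ and leaves a masked symbol of each type $\mathsf b_i,\mathsf b_{i+1},\mathsf b_{i+2}$. Set $\operatorname{par}_{i-1}$ with a masked symbol of type $\mathsf a$, $\mathsf t$ or $\mathsf b_{i-1}$. Then use those three symbols to set the other parities. ∎

### A.3 Free and blocked steps

Fix $x$ and an order. Consider a step that reveals $x^d$, taking the context from $u^-$ to $u$, and suppose the core is compatible with $u$.

- The step is *free* if every class in which $x^d$ is unstable is outweighed at $u$ by some class.
- The step is *blocked* if $x^d$ is nonblank and every class in which $x^d$ is stable is outweighed at $u$ by some class.

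These notions do not depend on $\tilde p$ or $v$.

**Lemma A.2.** *Let $\tilde p$ and $v$ be admissible.*

*(a) At a free step, $T(v)^d(x^d\mid u^-)\ge(1-\theta)\,v(u)/v(u^-)$.*

*(b) At a blocked step, $T(v)^d(x^d\mid u^-)\le\theta$.*

*(c) At a context compatible with $G$, every head of $T(v)$ preserves that compatibility with probability at least $1-\theta$.*

*Proof.* We first identify the labels on the core. Changing only a bit violates a parity condition. Any other single-site change alters the type counts, and the counts of distinct classes differ by at least $m$ in some type. So every neighbor of a core configuration lies in $J$, except those obtained by blanking an unstable site. The label at a stable site therefore keeps its symbol with probability at least $1-12e^{-m}$. The label at an unstable site is blank with at least the same probability.

Next let $u$ be any context compatible with the core. It has at most $D-W$ blanks, whereas each $z\in Z$ has $D-W+1$. If $z$ agrees with $u$, put its erased symbol in a masked blank site. This gives a member of $Y$ agreeing with $u$, and each member arises from at most $2n$ choices of $z$. Including $J$, we obtain

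$$v(Z\cup J,u)\le(2n+1)e^{-2m+\delta m}v({\rm core},u)\le e^{-m}v({\rm core},u).\tag{5}$$

Also, an outweighed class $\mathcal C$ satisfies $v(\mathcal C,u)\le e^{-0.31m}v(u)$.

At a free step, the classes in which $x^d$ is stable carry at least $(1-4e^{-0.31m}-e^{-m})v(u)$. Their labels give (a).

At a blocked step, core configurations that contain $x^d$ at $d$ as a stable symbol contribute at most $9e^{-0.31m}$ to the head. The rest of the core contributes at most $12e^{-m}$, and $Z\cup J$ contributes at most $e^{-m}$. This gives (b).

Part (c) follows from Lemma A.1(a), equation (5), and the stability of every symbol in $G$. ∎

### A.4 Counting reveal orders

Set $\pi(x)=1/B$ on $Y$ and $\pi(x)=1$ on the rest of the core.

**Lemma A.3.** *For a uniformly random order, the following hold.*

*(a) For $x$ in the core, all steps are free with probability at least $e^{-\delta m/4}\pi(x)$. For $x\in G$, this probability is $1$.*

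*(b) For $x\in Y$, fewer than $n/2$ steps are blocked with probability at most $e^{\delta m/4}\pi(x)$.*

*(c) For $x\in Z$, fewer than $n/2$ steps are blocked with probability at most $(31/L)^{n/4}$.*

*Proof of (a).* Steps revealing a blank or a $\mathsf t$ are always free. Lemma A.1(a) handles $x\in G$.

Let $x\in H_j\cup Y_{j-1}$. Suppose its sequence of nonblank symbols begins with a stretch of types $\mathsf t$ and $\mathsf b_j$ that includes at least $3m$ of type $\mathsf b_j$, followed by all the $\mathsf a$'s. Type $\mathsf b_j$ is unstable only in $Y_{j+1}$. At the first $n$ steps of this type, $G$ is compatible. At all later ones, $Y_{j+1}$ is incompatible. So every $\mathsf b_j$-step is free. At the $\mathsf a$-steps, $H_j$ is compatible, and they are free by Lemma A.1(b).

For $x\in H_j$, it thus suffices that the $\mathsf a$'s come last among the nonblank symbols. This has probability $\binom Wn^{-1}$.

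For $x\in Y_i$, take $j=i+1$ and impose three conditions.

1. All $\mathsf t$'s precede all $\mathsf b_i$'s. This has probability $1/B$.
2. In the subsequence of the $30m$ symbols of types $\mathsf t,\mathsf b_i,\mathsf b_{i+1}$, the first half contains more than $3m$ of type $\mathsf b_{i+1}$. This is independent of condition 1. By symmetry, it has probability at least $1/3$ for large $m$.
3. Among the nonblank symbols, the remaining $3n$ come immediately before the last $\mathsf t$, in the type order $\mathsf a^n\,\mathsf b_{i+2}^n\,\mathsf b_{i-1}^n$. The conditional probability is at least $\binom Wn^{-3}$.

Under conditions 1 and 2, the last $\mathsf t$ lies in the second half of the subsequence. The argument above therefore covers the $\mathsf b_{i+1}$-steps and $\mathsf a$-steps.

At the steps of types $\mathsf b_{i+2}$ and $\mathsf b_{i-1}$, one $\mathsf t$ is still masked. By Lemma A.1(c, d), $Y_{i+1}$ is compatible and outweighs the other $Y_l$. Both types are stable in $Y_{i+1}$, so these steps are free.

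The last $\mathsf t$ excludes $Y_{i+1}$, the only class in which $\mathsf b_i$ is unstable. Hence the $\mathsf b_i$-steps are free too. The three conditions have probability at least $\frac1{3B}\binom Wn^{-3}\ge e^{-\delta m/4}/B$.

*Proof of (b) and (c).* Let $x$ belong to $Y_i$, or be a member of $Z$ obtained from $Y_i$. Call a nonblank step *late* if more than $D-W$ blanks precede it. Members of $Y$ have no late steps. At any nonblank step that is not late, $Y_i$ is compatible, by the filling argument used for (5).

Suppose fewer than $n/2$ steps are blocked and fewer than $n/4$ are late. Then any $n-1$ nonblank steps include one that is neither.

Choose such a step of type $\mathsf a$. There $G$ is incompatible, so some $H_j$ must be compatible and not outweighed. By Lemma A.1(b), the context has more than $m$ symbols of type $\mathsf b_j$. It has no other $\mathsf b$-type. In particular, $j\in\{i,i+1\}$.

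The first $n-1$ steps of type $\mathsf b_{j-1}$ all come later. Choose one that is neither late nor blocked. Its context contains an $\mathsf a$ and two $\mathsf b$-types, so $G$ and all $H_l$ are incompatible. If $Y_j$ were compatible, Lemma A.1(c) would make the step blocked. Thus $Y_j$ is incompatible, which forces $j=i+1$. By Lemma A.1(d), this context contains $n$ symbols of type $\mathsf a$, $12m$ of type $\mathsf t$, and $n$ of type $\mathsf b_{i-1}$.

If $x\in Y_i$, all $\mathsf t$'s therefore precede the $n$th $\mathsf b_i$. This has probability at most $\binom{12m+n}n/B$, proving (b).

If $x\in Z$, we have a contradiction, because one of those symbols has been erased. So having fewer than $n/2$ blocked steps forces at least $n/4$ late steps. The last $\lceil n/4\rceil$ symbols are then all nonblank, which has probability at most $(W/D)^{n/4}\le(31/L)^{n/4}$. ∎

### A.5 An open trapping region: proof of Theorem 3.1(i)

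Write $s=1-\nu$. For an admissible target, let $\mathcal K$ be the closed convex hull of $\{T(v):v\text{ admissible}\}$. It is compact, and its entries are at least $\kappa$. Lemma A.2(b, c) extends to $\mathcal K$ by convexity. In particular,

$$q_g(G)\ge1-D\theta\qquad(g\in\mathcal K).\tag{6}$$

If all steps of $(x,\sigma)$ are free, Lemma A.2(a) telescopes:

$$q_{T(v)}(x\mid\sigma)\ge(1-\theta)^D\frac{v(x)}{v(\mathcal X)}\ge\frac{e^{-O(m)}}M.\tag{7}$$

The last bound extends to $\mathcal K$ because $\log q_g(x\mid\sigma)$ is concave in $g$. If at least $n/2$ steps are blocked, then $q_g(x\mid\sigma)\le\theta^{n/2}$. Lemma A.3 now gives, for $g\in\mathcal K$,

$$e^{-\delta m/4}\pi(x)\Big(\frac{e^{-O(m)}}M\Big)^s\le A_g(x)\le e^{\delta m/4}\pi(x)+\theta^{sn/2}\quad\text{on the core},\tag{8}$$

$$A_g(z)\le(31/L)^{n/4}+\theta^{sn/2}\quad\text{on }Z.\tag{9}$$

**Choice of constants.** First take $C_1$ large in terms of the implied constants here and in Section A.6. Next take $\Lambda\ge17$ large in terms of $C_1$. Then choose $L$, and finally $C_0$, so that

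$$D(31/L)^{\nu_0n/4}\le e^{-\Lambda m},\qquad\theta^{sn/4}\le e^{-\Lambda m}\quad\text{whenever }s\ge C_0/D.\tag{10}$$

This is possible because $n=m/K$ and $sn\ge C_0/(2KL)$.

**The target.** Set

$$\tilde p=w/\pi\ \text{ on the core},\qquad\tilde p=e^{C_1m}/M\ \text{ on }Z,\qquad\tilde p=e^{-D^2}\ \text{ on }J.$$

This target is admissible. Since $|Z|\ge\binom D{W-1}\ge M/D$, it also satisfies $p(G)\le e^{-m}$.

Outside $J$ we have $|\log\tilde p|=O(D)$. Choose $c_0\le1/2$ small in terms of $L$. For $C_0/D\le s\le c_0$, we then have $\tilde p^\nu/\tilde p\in[e^{-\delta m/4},e^{\delta m/4}]$ outside $J$, and $(e^{-O(m)}/M)^s\ge e^{-\delta m/4}$. Equations (1) and (8)–(10) yield

$$e^{-3\delta m/4}\le\frac{v_{\nu,g}}w\le2e^{\delta m/2}\ \text{ on the core},$$

$$\max_Zv_{\nu,g}\le\frac{e^{(C_1+1-\Lambda)m}}M,\qquad v_{\nu,g}(J)\le13^De^{-D^2/2}.$$

Thus $v_{\nu,g}$ is admissible, with strict inequalities, for every $g\in\mathcal K$ and every permitted $\nu$.

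By compactness, the same holds on an open convex neighborhood $\mathcal U$ of $\mathcal K$. We may also require $q_g(G)\ge1-2D\theta$ there, which gives (3) after decreasing $c_0$.

A buffer generated by members of $\mathcal U$ has a training weight proportional to a convex combination of admissible weights. Its fit lies in $\mathcal K$. By convexity, the damped update (2) stays in $\mathcal U$. ∎

### A.6 Spurious fixed points: proof of Theorem 3.1(ii)–(iii)

We solve for the target and the training weight together. Call a function *symmetric* if it is invariant under permutations of the sites.

Let $\mathcal P$ be the set of symmetric admissible targets that equal $e^{-D^2}$ on $J$ and satisfy $e^{-C_1m}\le M\tilde p\le e^{C_1m}$ elsewhere. Their labels have a common lower bound $\kappa_0>0$. Let $\mathcal V$ be the set of symmetric admissible weights with $v=w$ on the core and $v\ge e^{-D^2}\kappa_0^D$ everywhere. Both sets are nonempty, compact and convex.

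Given $(\tilde p,v)\in\mathcal P\times\mathcal V$, let $g=T(v)$, using the labels of $\tilde p$. For a number $\zeta$ specified below, define

$$\tilde p'=\begin{cases}(w/A_g)^{1/\nu}&\text{on the core},\\ \zeta&\text{on }Z,\\ e^{-D^2}&\text{on }J,\end{cases}\qquad\qquad v'=(\tilde p')^\nu A_g.\tag{11}$$

A fixed point of (11) satisfies $v=v_{\nu,g}$, and hence $\Phi_\nu(g)=g$.

**Bounds from symmetry.** The law $q_g$ is symmetric. Counting permutations gives $q_g\le1/M$ on the core and $q_g\le D/M$ on $Z$. Jensen's inequality and (8) imply $e^{-O(m)}\le M^sA_g\le1$ on the core. Consequently,

$$M\tilde p'=\Big(\frac{Mw}{M^sA_g}\Big)^{1/\nu}=e^{\pm O(m)}\quad\text{on the core},\tag{12}$$

with a constant independent of $C_1$.

On $Z$, apply Hölder's inequality to the event in Lemma A.3(c):

$$A_g(z)\le q_g(z)^s(31/L)^{\nu n/4}+\theta^{sn/2}\le2M^{-s}e^{-\Lambda m}.$$

Here we used (10) and $M\theta^{n/4}\le1$, which holds for large $D$.

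If $\tilde p'\in\mathcal P$, it follows that $v'\le2e^{(C_1-\Lambda)m}/M$ on $Z$. Also $v'=w$ on the core, $v'(J)\le13^De^{-\nu_0D^2}$, and $v'\ge e^{-D^2}\kappa_0^D$. Hence $v'\in\mathcal V$. Brouwer's theorem therefore applies once we choose $\zeta$ continuously with $\tilde p'\in\mathcal P$.

**A fixed exponent.** Take $\zeta=e^{C_1m}/M$. By (12), for large $C_1$ we have $\tilde p'\in\mathcal P$ and $\tilde p'(G)\le e^{-m}\tilde p'(Z)$. Together with (6), this proves (ii).

**ESS control.** Take $\nu=1/2$, for which

$$\operatorname{ESS}_g(1/2)=v_{1/2,g}(\mathcal X)^2/\tilde p(\mathcal X).$$

Put $V=v(\mathcal X)=(1+o(1))e^{40m}$, and choose $\zeta$ so that $\tilde p'(\mathcal X)=V^2/\xi$.

Let $P_x$ be the probability that all steps of a core configuration $x$ are free. It equals $1$ on $G$ and is at least $e^{-17m}$ elsewhere. By (7),

$$\tilde p'(x)\le(1+o(1))\,w(x)V/P_x^2.$$

Thus $\tilde p'({\rm core})\le(1+o(1))V^2$, and

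$$(1/\xi-1-o(1))V^2\le|Z|\zeta\le V^2/\xi.$$

All $Y_j$ have the same size, so $|Z|\le8n|Y_0|$ and $\max_Y\tilde p'\le2e^{34m}V/|Y_0|$. For large $D$, these bounds give $\zeta\ge e^m\max_Y\tilde p'$ and $M\zeta=e^{\pm O(m)}$. Hence $\tilde p'\in\mathcal P$.

At the resulting fixed point, $\operatorname{ESS}_g(1/2)=\xi<1$. So $\omega$ is not constant, and $\psi(\nu)=\log\mathbb E\,\omega^\nu$ is strictly convex. It follows that $\log\operatorname{ESS}_g(\nu)=2\psi(\nu)-\psi(2\nu)$ is strictly decreasing for $\nu>0$. The ESS rule therefore selects exactly $1/2$. Finally, $p(G)\le\xi+o(1)$, while $q_g(G)=1-o(1)$ by (6). This proves (iii). ∎

## B Convergence with replayed masks: proof of Theorem 3.2

Let $\ell_j(g)\ge0$ be the maximum of $\log(g_*/g)$ over reachable contexts with $j$ masked sites.

**One update.** Fix such a context $u$. Let $P_u$ be the law of the continuation under the target heads, with the same reveal policy as $Q_u$. For any completion $x$, the target heads multiply to $p(x\mid u)$ along every order, and the policy probabilities sum to one over orders. The endpoint under $P_u$ therefore has law $p(\cdot\mid u)$.

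The policy probabilities cancel in $\varphi=dQ_u/dP_u$, so $\varphi\ge\exp(-\sum_{i\le j}\ell_i(g))$. The weighted law in (4) has density $\varphi^{1-\nu}/\mathbb E_{P_u}\varphi^{1-\nu}$ with respect to $P_u$. The denominator is at most $1$ by Jensen's inequality. This density is therefore at least

$$\alpha=\exp\Big(-(1-\nu)\sum_{i\le j}\ell_i(g)\Big).$$

Write the weighted law as $\alpha P_u+(1-\alpha)P'$ for a probability law $P'$. Labels average to $g_*$ under $P_u$ and to at least $\kappa$ under $P'$. Entrywise at $u$,

$$\Psi_\nu(g)\ge\alpha g_*+(1-\alpha)\kappa\ge\big(\kappa+(1-\kappa)\alpha\big)g_*\ge\alpha^{1-\kappa}g_*.$$

The last step is the weighted AM–GM inequality. Hence

$$\ell_j(\Psi_\nu(g))\le(1-\gamma)\sum_{i\le j}\ell_i(g).$$

**Iteration.** Define $N(g)=\max_j(\gamma/2)^j\ell_j(g)$. Summing a geometric series gives

$$N(\Psi_\nu(g))\le\frac{1-\gamma}{1-\gamma/2}N(g)\le(1-\gamma/2)N(g).$$

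At each context, the fit to a buffer is a convex combination of the updates of its constituent predictors. Each function $\log(g_*/g)$ is convex in $g$, so (2) gives

$$N(g_{k+1})\le(1-\eta\gamma/2)\max_{0\le l<\tau}N(g_{k-l}),$$

where predictors with negative indices are read as $g_0$. The maximum on the right is nonincreasing and contracts by $1-\eta\gamma/2$ every $\tau$ rounds.

The theorem follows from $N(g)\le\ell(g)\le(2/\gamma)^DN(g)$ and $q_g\ge e^{-D\ell(g)}p$. ∎

## C Ferromagnetic targets and Glauber dynamics

### C.1 Comparison with external fields: proof of Theorem 3.3

Identify each binary head or label with its probability of $1$. Let $f_t$ and $h_t$ be the exact predictor and labels of $p_t(x)\propto p(x)e^{t|x|}$, where $|x|=\sum_dx^d$.

Holley's inequality states that a positive law $\mu_1$ on a Boolean cube stochastically dominates $\mu_2$ if $\mu_1(x\vee y)\mu_2(x\wedge y)\ge\mu_1(x)\mu_2(y)$ for all $x,y$. Applied to conditional laws of the $p_t$, it shows that $f_t$ is nondecreasing in $t$ and in the revealed values. Moreover,

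$$\partial_tf_t^d(u)=\operatorname{Cov}_{p_t}(X^d,|X|\mid u)\le D/4.\tag{13}$$

Suppose $g\le f_t$ with $t\ge0$. Complete a context with both predictors, using the same order and the same uniform random variables. By induction on the steps, the output of $g$ is coordinatewise below that of $f_t$. The labels $h$ are nondecreasing, so $\Psi_0(g)\le\mathbb E_{p_t}[h\mid u]$.

Adding the field raises every label by

$$h_t-h=\frac{h(1-h)(e^t-1)}{1+h(e^t-1)}\ge h(1-h)(1-e^{-t})\ge\frac\kappa4\min(t,1).$$

Since $\mathbb E_{p_t}[h_t\mid u]=f_t$, we obtain $\Psi_0(g)\le f_t-\frac\kappa4\min(t,1)$. The corresponding lower bound holds when $g\ge f_{-t}$.

Put $t_*=2\varepsilon/D^2$, so that the fitting error is at most $\eta\kappa t_*/8$. If $f_{-t}\le g_k\le f_t$ with $t\ge t_*$, then

$$f_{-t}+\frac{\eta\kappa}8\min(t,1)\le g_{k+1}\le f_t-\frac{\eta\kappa}8\min(t,1).$$

By (13), $f_{-t'}\le g_{k+1}\le f_{t'}$ for

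$$t'=\max\Big\{t_*,\ t-\frac{\eta\kappa}{2D}\min(t,1)\Big\}.$$

The initial bounds hold at $t=2\log(1/\kappa)$, where $h_t\ge1-\kappa$ and $h_{-t}\le\kappa$. The recursion reaches $t_*$ within the stated number of rounds and stays there.

Finally, couple the outputs of $f_{-t_*}$, $g_k$, $f_0$ and $f_{t_*}$ as above. The middle two lie between the outer two, so

$$\operatorname{TV}(q_{g_k},p)\le\mathbb E_{p_{t_*}}|X|-\mathbb E_{p_{-t_*}}|X|\le t_*D^2/2=\varepsilon.\qquad∎$$

### C.2 The Jacobian with fresh masks: proof of Theorem 3.4(i)

Let $E_R$ be conditional expectation under $p$ given $X_R$, and put $R_j=\{\sigma_1,\ldots,\sigma_j\}$. For $r=p(1+f)$ with $\mathbb E_pf=0$, the definition of $T$ gives

$$T(r)^d(x^d\mid x_R)=g_*^d(x^d\mid x_R)\,\frac{1+E_{R\cup\{d\}}K_df}{1+E_Rf}.$$

Multiplying along an order yields

$$q_{T(r)}(x\mid\sigma)=r(x)\prod_{j=1}^D\frac{1+E_{R_j}K_{\sigma_j}f}{1+E_{R_j}f}.$$

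The derivative of $r\mapsto q_{T(r)}$ at $p$ is therefore $I-\mathbb E_\sigma\sum_jE_{R_j}(I-K_{\sigma_j})$.

Given $R_j$, the site $\sigma_j$ is uniform in $R_j$. Also $E_R(I-K_d)=0$ for $d\notin R$. The derivative thus equals

$$I-\mathcal M\mathcal L,\qquad\mathcal M=\sum_{j=1}^D\frac1j\binom Dj^{-1}\sum_{|R|=j}E_R.$$

Each $E_R$ is an orthogonal projection in $L^2(p)$, so $I/D\preceq\mathcal M\preceq(1+\log D)I$. On mean-zero functions, $\mathcal M\mathcal L$ is similar to $\mathcal L^{1/2}\mathcal M\mathcal L^{1/2}$. Its least eigenvalue satisfies $0<\lambda\le(1+\log D)\operatorname{gap}(p)<1$.

Apply the derivative of $T$ to a corresponding eigenfunction. The result is nonzero because $1-\lambda\ne0$. It is an eigenvector of the Jacobian of $\Phi_0$ with eigenvalue $1-\lambda$. ∎

### C.3 The Curie–Weiss model: proof of Theorem 3.4(ii)

Let $b=p(|S|=1)$. The unnormalized mass of this event is $O(2^D)$. Since $\beta>1$, Stirling's formula shows that a level with $S/D$ near a small positive constant has mass $2^De^{\Omega(D)}$. Hence $b=e^{-\Omega(D)}$.

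**Fresh masks.** The function $f=\operatorname{sign}S$ has mean zero and variance one, and $\langle f,\mathcal Lf\rangle\le Db$. Part (i) gives $\lambda=e^{-\Omega(D)}$. To first order, $k$ damped rounds multiply a perturbation along the eigenvector by $(1-\eta\lambda)^k\ge1-k\lambda$. Sufficiently small perturbations therefore do not halve within $1/(4\lambda)$ rounds.

**Replayed masks.** Here $\kappa\ge(1+e^{2\beta})^{-1}$, so Theorem 3.2 gives the upper bound.

For the lower bound, let $p'=p(1+f/2)$, which satisfies $\operatorname{TV}(p,p')=1/4$. Its labels differ from those of $p$ only when the other spins sum to zero. This event has $p'$-probability at most $b$, and on it the labels of $p'$ have entries $1/4$ and $3/4$. The exact predictor $g'$ of $p'$ thus has entries at least $\kappa$ for large $D$. Start from $g_0=g'$.

Let $P'$ and $Q_g$ be the laws of whole trajectories under $g'$ and $g$. With $U_j$ the context before step $j$, define

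$$\Delta(g)=\mathbb E_{P'}\sum_{j=1}^D\big|g^{\sigma_j}(U_j)-g'^{\,\sigma_j}(U_j)\big|.$$

Coupling step by step gives $\operatorname{TV}(Q_g,P')\le\Delta(g)$. For each $j$, the triangle inequality then gives

$$\mathbb E_{P'}\operatorname{TV}\big(Q_g(\cdot\mid U_j),P'(\cdot\mid U_j)\big)\le2\Delta(g).$$

Averaging the labels, we get $\Delta(\Psi_0(g))\le D(2\Delta(g)+b)$. Since $\Delta$ is convex, the same bound holds after damping. Induction yields $\Delta(g_k)+b\le(2D)^kb$, and therefore

$$\operatorname{TV}(q_{g_k},p)\ge\frac14-(2D)^kb.$$

Reaching distance $1/8$ requires $k=\Omega(D/\log D)$. ∎
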